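# Characterizing How Well Local Attention Finds the Previous Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Without positional encodings, a transformer whose heads attend to windows of size $k>1$ cannot always tell which token came last. Trained models nevertheless solve this task almost perfectly. We determine the smallest error that an $L$-layer model can achieve on a uniformly random string. Over two tokens, as $k$ grows, two layers perform at chance and three layers err with probability $\Theta(k^{-1/2})$. Four layers err with probability $\exp(-\Theta(k^{1/3}\log^{2/3}k))$, and five with probability $\exp(-\Theta(k(\log\log k/\log k)^2))$. We prove matching bounds for every alphabet and every fixed depth of at least three. From four layers on, the rates are those known for random walks on free solvable groups, and models of constant width attain them. An error exponentially small in $k$ takes $(1+o(1))\log^*k$ layers. For $k=2$ we find the optimum exactly. At five layers it is $99.71\%$ accuracy, which agrees with the $99.7\%$ reported for trained models.

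## 1 Introduction

Local attention restricts each position to a window of $k$ predecessors. Li and Cotterell (2026) study it through temporal logic and conclude that, without positional encodings, $k=1$ is strictly more expressive than any larger window. Their witness is $\Sigma^*a$, the language of strings ending in $a$.

Their experiments contain a puzzle. On this very language, five-layer local models reach $99.7\pm0.0\%$ accuracy with $k=2$, and an accuracy that rounds to $100.0\%$ with $k=4$. An impossibility result explains why these models make mistakes. It does not explain why the mistakes are so rare, or why all runs with $k=2$ stop at the same number. We therefore ask: *how often must an $L$-layer, $k$-local transformer be wrong about the previous token?*

It is known that masks carry some positional information (Kazemnejad et al., 2023). Dawes et al. (2026) explain how local layers induce a recency bias in global ones. Closest to our work, Li, Mao and Teng (2026) recover the token that *leaves* a window by comparing consecutive histograms, and use this to prove Turing completeness. Their model carries the earlier histogram in a generated token, and they stress that it does not recover positions inside the window. We show that three layers locate the predecessor in a single forward pass, with probability tending to one as $k$ grows. To our knowledge, no error rates for this problem were known.

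The rates turn out to be unusual. Let $\log^{(i)}$ be the $i$-fold natural logarithm, let $d=|\Sigma|-1$, and put

$$
\Phi_2(k)=k^{\frac d{d+2}}(\log k)^{\frac2{d+2}},\qquad
\Phi_\ell(k)=k\left(\frac{\log^{(\ell-1)}k}{\log^{(\ell-2)}k}\right)^{2/d}\quad(\ell\ge3).
$$

For fixed $L\ge4$, we prove that the optimal error is $\exp(-\Theta(\Phi_{L-2}(k)))$. For $d\ge2$, the function $\Phi_\ell$ also governs the return probability of a random walk on the free solvable group of rank $d$ and derived length $\ell$ (Saloff-Coste and Zheng, 2015, who credit $\ell=2$ to Erschler). Our proofs do not use that theorem. They are elementary, and they also apply when $L$ grows with $k$, where they reveal a threshold at $\log^*k$ layers.

## 2 Iterated Histograms

This section studies the information that stacked windows can collect. We connect it to transformers in §4.

### 2.1 Preliminaries

**Strings.** Fix an alphabet $\Sigma$ of $q=d+1\ge2$ tokens and a window size $k\ge2$. Let $(x_n)_{n\in\mathbb Z}$ be independent uniform tokens. The prediction is made at position $0$, so the last token is $x_{-1}$. Implicit constants may depend on $q$, and on $L$ when $L$ is fixed. We write $\log^*k$ for the least $i$ with $\log^{(i)}k\le1$.

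**Colors and Histograms.** We treat multisets as integer vectors and write $[z]$ for a singleton. Define **colors** $c_\ell$ and **histograms** $H_\ell$ by $c_0(n)=x_n$ and

$$
S_\ell[m,n)=\sum_{m\le j<n}[c_\ell(j)],\qquad H_{\ell+1}(n)=S_\ell[n-k,n),\qquad c_{\ell+1}(n)=(x_n,H_{\ell+1}(n)).
$$

This is color refinement (Babai, Erdős and Selkow, 1980) on the graph of the local mask. We use three immediate facts throughout.

- $H_\ell(n)$ depends only on $x_{n-\ell k},\dots,x_{n-1}$.
- A color or histogram determines those of lower level at the same position.
- For $m\le n$,

$$
H_\ell(n)-H_\ell(m)=S_{\ell-1}[m,n)-S_{\ell-1}[m-k,n-k).\tag{1}
$$

**Definition 2.1.** The **optimal error** is $\varepsilon(k,L)=\min_g\Pr\big(g(H_L(0))\ne x_{-1}\big)$, where $g$ ranges over all functions into $\Sigma$.

The optimal error is nonincreasing in $L$.

### 2.2 A Window of Size Two

For the smallest window, we can list all ambiguous strings.

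**Theorem 2.2.** For $L\ge2$,
$$\varepsilon(2,L)=\frac{q^3-q}{2q^{2L}}.$$
More precisely, two strings of length $2L$ with last tokens $a\ne b$ have the same $H_L(0)$ if and only if, read backward, they are

1. $abab\cdots$ and $baba\cdots$, or
2. $abeabe\cdots$ and $baebae\cdots$ for some $e\in\Sigma$.

*Proof.* See §B.1. ∎

### 2.3 Finding the Predecessor

One decoder gives all our remaining upper bounds. For $L\ge2$, call $n\in[-k,-1]$ a **candidate** if

$$
H_{L-1}(0)\subseteq H_{L-1}(n)+[c_{L-2}(n)].\tag{2}
$$

The test involves only $c_{L-1}(n)$ and $H_{L-1}(0)$, so it can be run on each element of $H_L(0)$. The decoder outputs the token of a candidate. Let $\mathcal E_L$ be the event that some position other than $-1$ is a candidate.

**Proposition 2.3.** We have $\varepsilon(k,L)\le\Pr(\mathcal E_L)$. Position $-1-t$ is a candidate if and only if
$$
S_{L-2}[-t,0)\subseteq S_{L-2}[-k-1-t,-k).\tag{3}
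$$
In particular, $\mathcal E_L$ implies $c_{L-2}(-1)=c_{L-2}(m)$ for some $m\in[-2k,-k-1]$.

*Proof.* Condition (2) reads $S_{L-2}[-k,0)\subseteq S_{L-2}[-k-1-t,-t)$. Cancelling the common interval gives (3). This always holds for $t=0$, so the decoder is correct outside $\mathcal E_L$. For $t\ge1$, the left side of (3) contains $c_{L-2}(-1)$. ∎

### 2.4 Characterizing $\varepsilon$ at Fixed Depth

As the window slides, its token counts perform a $d$-dimensional random walk. At depth two, the outcome depends on whether this walk is recurrent.

**Theorem 2.4.** If $q\le3$, then $\varepsilon(k,2)\to1-1/q$ as $k\to\infty$. If $q\ge4$, there is $\eta>0$ such that $q^{-4}\le\varepsilon(k,2)\le1-1/q-\eta$ for all $k$.

*Proof.* See §B.4. ∎

From depth three on, the error vanishes over every alphabet.

**Theorem 2.5.** As $k\to\infty$,
$$
\varepsilon(k,3)=\Theta(k^{-d/2}),\qquad \varepsilon(k,L)=\exp\big(-\Theta(\Phi_{L-2}(k))\big)\quad\text{for each fixed }L\ge4 .
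$$
The upper bounds also hold for $\Pr(\mathcal E_L)$.

*Proof.* See §B.5. ∎

For the upper bounds, a prescribed histogram at one level confines the histograms one level below to a small set. Staying in that set is unlikely at each of many checkpoints. For the lower bounds, we confine the token counts to a small box and then balance the higher histograms one level at a time. Each level needs exponentially longer blocks than the previous one, which produces the iterated logarithms.

### 2.5 Characterizing $\varepsilon$ at Growing Depth

Each $\Phi_\ell(k)$ is $o(k)$, so no fixed depth achieves exponentially small error. We now locate the depth that does.

**Theorem 2.6.** For every $\delta\in(0,1)$ there is $C$ such that, for all $k\ge C$ and $L\ge2$:

1. if $L\le(1-\delta)\log^*k$, then $\varepsilon(k,L)\ge q^{-\delta k}$;
2. $q^{-k(L-1)-2}\le\varepsilon(k,L)\le\Pr(\mathcal E_L)\le q^{-(1-\delta)k(L-\log^*k-C)}$.

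*Proof.* See §B.6. ∎

**Corollary 2.7.** Let $k\to\infty$. For every fixed $\alpha>0$, the least $L$ with $\varepsilon(k,L)\le q^{-\alpha k}$ is $(1+o(1))\log^*k$. If $L/\log^*k\to\infty$, then $\varepsilon(k,L)=q^{-(1-o(1))kL}$.

*Proof.* Apply Theorem 2.6 with $\delta$ arbitrarily small. ∎

## 3 The Transformer

**Architecture.** We use the architecture of Li and Cotterell (2026, §3), without positional encodings. The input $x_{-N}\cdots x_{-1}$ is followed by EOS at position $0$. Each layer applies multi-head softmax attention and then an arbitrary positionwise function, each with a residual connection and layer normalization. A **$k$-local** head at $n$ attends to the positions in $[n-k,n)$. An arbitrary function of the final state at EOS outputs a token. Over two tokens, predicting $x_{-1}$ is the same as recognizing $\Sigma^*a$.

**Arithmetic.** The number format is finite and may depend on $k$ and $L$, but not on $N$. We assume that each attention sum depends only on the multiset of its summands, as it does when the exact sum is rounded once. This isolates the effect of the mask, since sequential rounding can itself reveal order (Nowak et al., 2026).

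**Global Heads.** Recall that $\mathbf P\psi$ holds at a position if $\psi$ holds at some earlier position. We call a global head **saturating** if its output at $n$ is a function of the state at $n$ and of finitely many formulas $\mathbf P\psi$ evaluated at $n$. Here each $\psi$ is an $\mathrm{LTL}[\mathbf P]$ formula over the states of the preceding layer. This is the form that global heads take in the fixed-precision analysis of Li and Cotterell (2025).

## 4 Characterizing Transformers

We first show that $\varepsilon(k,L)$ is exactly the error of the best transformer. The argument is the standard one relating message passing to color refinement (Morris et al., 2019; Xu et al., 2019).

**Theorem 4.1.** On inputs of length $N\ge kL$, the $L$-layer $k$-local transformers compute exactly the functions of $H_L(0)$. Their least error on the last token is therefore $\varepsilon(k,L)$.

*Proof.* A layer's output at $n$ depends only on the state at $n$ and the multiset of states in its window. By induction, the layer-$\ell$ state at $n\in[-(L-\ell)k,-1]$ is a function of $c_\ell(n)$, and the final state at EOS is a function of $H_L(0)$.

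Conversely, number the colors of each level. Let a position of color $i$ store its token and the integer $(k+1)^i$. A head with constant scores returns $1/k$ times the base-$(k+1)$ encoding of the histogram. From this, the positionwise function computes the next color. Normalization and rounding are handled in §A.2. ∎

This construction uses enormous numbers, but the same rates can be reached with short ones.

**Theorem 4.2.** Let $L\ge3$ and $\eta\in(0,1)$. There is an $L$-layer $k$-local transformer with error at most $\Pr(\mathcal E_L)+\eta$ for all $N\ge kL$. It has one head per layer, width bounded by an absolute constant, and $O(\log(qkL/\eta))$ bits of precision.

*Proof.* See §B.7. ∎

For example, three layers attain the optimal order $k^{-d/2}$ with $O(\log k)$ bits. Finally, saturating global heads do not improve the error on long inputs.

**Theorem 4.3.** For every $L$-layer transformer with $k$-local heads and saturating global heads, the error on uniform strings of length $N$ has limit inferior at least $\varepsilon(k,L)$ as $N\to\infty$.

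*Proof.* Run the model on the prefixes of one infinite random string. Each of the finitely many formulas $\mathbf P\psi$ changes value at most once. The probabilities of a change at the individual positions therefore have a finite sum. Hence the probability of a change within the last $kL+1$ positions tends to $0$.

Freeze the formulas at their values at the first of these positions. These values are independent of the last $kL$ tokens. Given the values, the frozen model computes a function of $H_L(0)$, so it errs with probability at least $\varepsilon(k,L)$. It agrees with the original model unless a change occurs. ∎

### 4.1 Outlook

**Window Size.** Among single window sizes, only $k=1$ achieves zero error. At any fixed depth $L\ge3$, however, each window $k\ge2$ is beaten by all sufficiently large windows. By a union bound, four layers can locate the predecessor at $\exp(\Omega(\Phi_2(k)))$ positions simultaneously, excluding the first $4k$ positions.

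**Multiplicities.** The decoder relies on counts, which the operator $\mathbf Y^{\le k}$ of Li and Cotterell (2026) does not record. If every window within reach contains every token, then the value of an $\mathrm{LTL}[\mathbf Y^{\le k}]$ formula depends only on the current token. Formulas of bounded depth thus perform at chance as $k\to\infty$. For this reason we work directly with the architecture and do not use their logical characterization of $k$-local heads.

## 5 Comparing the Theory with Experiments

Li and Cotterell (2026, Table 1) train five-layer local models with $k=2$ and no positional encoding. Their paper does not specify the sampling distribution. We assume $\Sigma=\{a,b\}$, equally likely labels, and uniform strings within each label.

By Theorem 2.2, there are three ambiguous pairs of suffixes of length $10$. For $\Sigma^*a$, the optimal error is $3/1024$. For $\Sigma^*ab$, note that an unambiguous histogram determines both of the last two tokens. Each ambiguous pair has a positive member of probability $1/512$ and a negative member of probability $1/1536$. The optimal error is therefore $3/1536$.

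| Language | Optimal accuracy (%) | Reported mean | Reported maximum |
|---|---|---|---|
| $\Sigma^*a$ | 99.71 | 99.7 ± 0.0 | 99.7 |
| $\Sigma^*ab$ | 99.80 | 99.8 ± 0.1 | 99.8 |

Both predictions match to the reported precision. Under our sampling assumption, these models have reached the limit of their depth, and one more layer would divide the optimal error by four.

## 6 Conclusion

We have determined how well local attention can find the previous token of a random string. Three layers are necessary and sufficient for the error to vanish as the window grows. Every further layer improves the order of the error exponent, and the exponent becomes linear in $k$ at about $\log^*k$ layers. For a window of size two, the exact optimum accounts for the accuracy of trained models.

## Limitations

We assume independent uniform tokens and order-independent summation. We allow arbitrary positionwise functions, so Theorem 4.2 bounds width and precision but not the number of feed-forward parameters. We do not determine the constants in Theorem 2.5 or analyze training. Section 5 uses published numbers, and we ran no new experiments.

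## Ethical Considerations

This work is mathematical and uses no human data.

## A Additional Background

### A.1 Probability

We use the following standard facts.

**Counts.** The counts of $B\ge1$ uniform tokens take any given value with probability at most $\min(1/q,\,O(B^{-d/2}))$. Two independent count vectors agree with probability $\Theta(B^{-d/2})$.

**Recurrence.** The walk with steps $[a]-[b]$, for independent uniform tokens $a,b$, is recurrent if and only if $d\le2$.

**Confinement.** A fixed finite-dimensional walk with bounded centered steps stays within distance $w$ of its start for $m\ge w^2$ steps with probability $\exp(-O(m/w^2))$, for large $w$. Indeed, by Donsker's theorem, a walk started within $w/2$ of the origin has probability bounded below of staying within $w$ for $w^2$ steps and ending within $w/2$. The Markov property gives the claim.

**Schwartz–Zippel.** A nonzero polynomial of degree $s$ vanishes at a uniform point of $\{1,\dots,M\}^n$ with probability at most $s/M$.

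### A.2 Normalization and Rounding

Our constructions store an integer vector $v$ as $(v,1,z,-v,-1,-z)$. The positionwise function chooses $z$ so that all states have the same norm. The normalization that follows it is then multiplication by a known constant.

Attention writes its output, with both signs, into reserved zero coordinates. The subsequent normalization multiplies by a scalar, which the positionwise function reads off from the constant coordinate. If the stored integers and the weights are bounded by $V$, then $O(\log(kV))$ bits suffice to recover all the integers by rounding.

## B Proofs

### B.1 Proof of Theorem 2.2

Let $x,x'$ have the same $H_L(0)$ and last tokens $a\ne b$. Write $z_i,z_i'$ for their colors at position $-i$, at a level specified each time. At level $L-1$ we must have $z_1=z_2'$ and $z_2=z_1'$. At level $L-2$, put $A=z_1=z_2'$ and $B=z_2=z_1'$. Comparing windows gives
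$$
[B]+[z_3]=[z_3']+[z_4'],\qquad [z_3]+[z_4]=[A]+[z_3'].
$$

**Case 1: $z_3\ne z_3'$.** Then $z_1z_2z_3z_4=ABAB$ and $z_1'z_2'z_3'z_4'=BABA$. Set $p=2$.

**Case 2: $z_3=z_3'$.** Then $z_4=A$ and $z_4'=B$. If $L\ge3$, we also have $[z_4]+[z_5]=[z_4']+[z_5']$ at level $L-3$. Since $a\ne b$, this gives $z_5=z_2$ and $z_5'=z_2'$ at that level. Set $p=3$.

We claim that $z_i=z_{i+p}$ at level $L-\lceil(i+p)/2\rceil$ whenever $i+p\le2L$. The cases above give this for $i\le2$. If $z_i=z_{i+p}$ at level $\ell\ge1$ and $z_{i+1}=z_{i+1+p}$ at level $\ell-1$, then comparing windows gives $z_{i+2}=z_{i+2+p}$ at level $\ell-1$. The claim follows by induction, and likewise for $z'$. Both strings thus have period $p$ and the stated form.

Conversely, extend a listed pair periodically. In both sequences, the multiset of tokens in the window of $n$ is the same function of $x_n$. It is $[a]+[b]$ if $p=2$, and $[a]+[b]+[e]-[x_n]$ if $p=3$. By induction, $c_\ell(n)$ is the same function of $x_n$ in both. Both windows at $0$ contain $a$ and $b$, so $H_L(0)$ agrees.

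There are $\binom q2(q+1)$ listed pairs, and they are disjoint. Hence each value of $H_L(0)$ compatible with different last tokens comes from exactly two strings. Each such value contributes error $q^{-2L}$. ∎

### B.2 Anti-Concentration of Histograms

Define
$$
p_\ell(B)=\sup\Pr\big(H_\ell(n+B)=v\mid(x_j)_{j<n}\big),\qquad\Lambda_\ell(B)=-\log p_\ell(B).
$$
The supremum is over windows $k\ge B$, values $v$, and pasts. Equivalently, $p_\ell(B)$ is the supremum of the conditional probability that $S_{\ell-1}[n,n+B)$ equals a prescribed multiset. We have $q^{-B}\le p_{\ell+1}(B)\le p_\ell(B)$. Moreover, $p_1(B)$ is the largest probability of a count vector of $B$ tokens.

**Lemma B.1.** For $1\le m\le B$, we have $p_{\ell+1}(B)\le(B\,p_\ell(m))^{\lceil B/m\rceil-1}$.

*Proof.* Prescribing $S_\ell[n,n+B)$ confines $H_\ell$ on $[n,n+B)$ to a fixed set of at most $B$ values. For $1\le i<\lceil B/m\rceil$, given the tokens before $n+(i-1)m$, the value $H_\ell(n+im)$ lies in this set with probability at most $B\,p_\ell(m)$. Multiply these bounds. ∎

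**Lemma B.2.** For fixed $\ell\ge2$, we have $\Lambda_\ell(B)=\Omega(\Phi_\ell(B))$.

*Proof.* **Base case: $\ell=2$.** Fix the past and a target for $S_1[n,n+B)$. Let $n_v$ be the number of its elements with histogram component $v$, so that $\sum_vn_v=B$.

We generate the new tokens from stacks, as in Diaconis and Fulton (1991). Each value $v$ has an independent stack of uniform tokens, and $x_j$ is the next unused token of stack $H_1(j)$. This gives the correct distribution, because $H_1(j)$ depends only on earlier tokens. The target prescribes the counts of the first $n_v$ tokens of each stack. Its probability is therefore at most
$$
\prod_{v:\,n_v>0}p_1(n_v).\tag{4}
$$
Call $v$ *heavy* if $n_v\ge B^{1/(d+2)}$, and put $R=(B/\log B)^{d/(d+2)}$. There are three cases.

- At least $R$ values are heavy. Then (4) is $\exp(-\Omega(R\log B))$, and $R\log B=\Phi_2(B)$.
- The values that are not heavy account for at least $B/4$ elements. Then there are at least $B^{(d+1)/(d+2)}/4$ of them. Each contributes a factor of at most $1/q$ to (4), which suffices.
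- Neither holds. Choose $m=\Theta(R^{2/d})$ with $R\,p_1(m)\le1/16$. For large $B$ we have $m\le B/4$, so reaching the target makes $H_1$ heavy at $B/2$ or more positions of $[n+m,n+B)$. Some residue class modulo $m$ contains at least $B/(2m)$ of these, out of at most $B/m$ positions. Conditioning successively as in Lemma B.1, and taking a union bound over classes and subsets, gives probability at most $m\,2^{B/m}16^{-B/(2m)}=m\,2^{-B/m}$. Finally, $B/m=\Theta(\Phi_2(B))$.

**Induction step.** For a constant $A$, take
$$
m=\left\lceil\frac{A\,B\log B}{\Phi_{\ell+1}(B)}\right\rceil=\left\lceil A\log B\left(\frac{\log^{(\ell-1)}B}{\log^{(\ell)}B}\right)^{2/d}\right\rceil .
$$
If $\ell=2$, then $\log m\sim(1+2/d)\log^{(2)}B$, so $\Phi_2(m)\ge A^{d/(d+2)}\log B$ for large $B$. If $\ell\ge3$, then $\log^{(i)}m\sim\log^{(i+1)}B$ for $i\ge1$, so $\Phi_\ell(m)\sim A\log B$. In either case, a large $A$ ensures $\Lambda_\ell(m)\ge2\log B$. Lemma B.1 now gives
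$$\Lambda_{\ell+1}(B)\ge(B/m-1)\log B=\Omega(\Phi_{\ell+1}(B)).\qquad∎$$

**Lemma B.3.** For every $\delta>0$ there is an integer $K$ such that $p_{\log^*B+K}(B)\le q^{-(1-\delta)B}$ for all $B$.

*Proof.* We first show that $p_m(m)=q^{-m}$. Put $f_0(j)=[x_j]$ and $f_s(j)=\sum_{i=1}^kf_{s-1}(j-i)$. By induction, $H_s(j)$ determines $f_s(j)$, and $f_s(j)$ equals $[x_{j-s}]$ plus a function of earlier tokens. Given the tokens before $n$ and $H_m(n+m)$, we can thus recover $x_n,\dots,x_{n+m-1}$ by taking $s=m,\dots,1$.

Next, Lemma B.1 and $\Lambda_\ell(m)\le m\log q$ give
$$
\frac{\Lambda_{\ell+1}(B)}B\ge\frac{\Lambda_\ell(m)}m-\frac{m\log q}B-\frac{\log B}m.\tag{5}
$$
Let $K\ge3600$. Set $B_0=B$ and $B_{i+1}=\lceil(\log B_i)^2\rceil$, stopping at the first $j$ with $B_j\le K$. For $y\ge20$ we have $(2\log3y)^2+1\le(3\log y)^2$. By induction, $B_i\le(3\log^{(i)}B)^2$ for $i\le j$, and hence $j\le\log^*B$.

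For large $K$ and $i<j$, the loss in (5) from $B_{i+1}$ to $B_i$ is at most $2/\log B_i$, and $\log B_i\ge2\log B_{i+1}$. The total loss is thus at most $4/\log K$. Since $\Lambda_K(B_j)/B_j=\log q$, we obtain $\Lambda_{K+j}(B)/B\ge\log q-4/\log K$. Take $K$ large. ∎

### B.3 Constructing Ambiguous Strings

Fix $L\ge2$ and tokens $a\ne b$. Call the interval $[-(r+1)k,-rk)$ **row $r$**.

**Lemma B.4.** The error $\varepsilon(k,L)$ is at least the probability that rows $0,\dots,L-1$ all end in $ab$ and
$$
H_\ell(-rk)=H_\ell(-(r+1)k)\qquad\text{for all }\ell\ge1,\ r\ge0\text{ with }\ell+r\le L-2.\tag{6}
$$

*Proof.* Let $x$ satisfy these conditions, and put $u_r=-rk-2$. We first claim that
$$
c_\ell(n)=c_\ell(n-k)\qquad\text{for }n\in\{u_r,u_r+1\}\text{ and }\ell+r\le L-2.\tag{7}
$$
This is clear for $\ell=0$. For $\ell\ge1$, the induction hypothesis and (1) show that $H_\ell$ is constant on $\{u_r,u_r+1,-rk\}$, and also on the corresponding set for $r+1$. The two constants agree by (6), which proves (7).

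Let $\sigma$ exchange $u_r$ and $u_r+1$ for $0\le r<L$, and let $y=x\circ\sigma$. We show by induction on $\ell$ that $c_\ell^y(\sigma n)=c_\ell^x(n)$ for all $n$ in row $r$ with $\ell+r\le L-1$. The case $\ell=0$ is clear.

Let $\ell\ge1$. If $n\ne u_r+1$, its window is $\sigma$-invariant, so $H_\ell^y(n)=H_\ell^x(n)$. By (7) and the induction hypothesis, $c_{\ell-1}(u_r)=c_{\ell-1}(u_r-k)$ in both $x$ and $y$. By (1), $H_\ell(u_r+1)=H_\ell(u_r)$ in both. The four histograms at the exchanged positions therefore coincide, which completes the induction.

Taking $r=0$ and $\ell=L-1$ gives $H_L^y(0)=H_L^x(0)$. The pairs $\{x,y\}$ are disjoint, and every predictor errs on at least one member of each. ∎

**Closed Arrays.** To satisfy (6), we build all rows together. An **array** of width $B$ has tokens $\gamma_0(r,j)$ for $r\in\mathbb Z/L\mathbb Z$ and $0\le j<B$. For $\ell\ge1$, define
$$
M_\ell(r,j)=\sum_{i<j}[\gamma_{\ell-1}(r,i)],\qquad D_\ell(r,j)=M_\ell(r,j)-M_\ell(r+1,j)\qquad(0\le j\le B),
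$$
and $\gamma_\ell(r,j)=(\gamma_{\ell-1}(r,j),D_\ell(r,j))$. The array is **$\ell$-closed** if $D_i(r,B)=0$ for all $r$ and all $1\le i\le\ell$.

If $U$ is $\ell$-closed, then by induction on the level, $\gamma_0,\dots,\gamma_\ell$ take the same values on the second part of $UV$ as on $V$ alone. Hence concatenation preserves $\ell$-closedness. So does the rotation $\tau$ of the rows. A single constant column is $\ell$-closed for every $\ell$.

For a nonempty set $\mathcal A$ of arrays of width $B$, define its **cost** as
$$\kappa(\mathcal A)=-\frac1B\log\frac{|\mathcal A|}{q^{LB}}.$$
Its **$\ell$-palette** is the set of all values of $\gamma_\ell$ in its members.

**Lemma B.5.** Let $\mathcal A$ consist of $(L-2)$-closed arrays of width $B\le k-2$, and put $\rho=k-B\lfloor(k-2)/B\rfloor\le B+1$. Then
$$-\log\varepsilon(k,L)\le k\,\kappa(\mathcal A)+\rho L\log q .$$

*Proof.* Concatenate $\lfloor(k-2)/B\rfloor$ members of $\mathcal A$ and $\rho$ fixed constant columns, the last two being $a$ and $b$. The resulting arrays are $(L-2)$-closed. They form a fraction of at least $\exp(-k\kappa(\mathcal A))\,q^{-\rho L}$ of all arrays of width $k$. It remains to check (6).

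Write such an array into rows $0,\dots,L-1$ and extend it with period $kL$. The extension does not affect (6). We show by induction on $\ell\le L-2$ that the color $c_\ell$ at $(r,j)$ equals $g_\ell(\gamma_\ell(r,j))$ for a single map $g_\ell$.

For $0\le j\le k$, the histogram $H_\ell$ at $(r,j)$ is the image under $g_{\ell-1}$ of $D_\ell(r,j)+M_\ell(r+1,k)$. By closedness, the second term does not depend on $r$, which defines $g_\ell$. Taking $j=k$ shows that $H_\ell(-rk)$ does not depend on $r$. Now apply Lemma B.4. ∎

The next lemma closes one more level by concatenating cyclic shifts, an idea that goes back to Prouhet (1851).

**Lemma B.6.** Let $\mathcal A$ consist of $(\ell-1)$-closed arrays of width $B$, with $(\ell-1)$-palette of size at most $Q$. For each integer $t\ge1$ there is a set $\mathcal A'$ of $\ell$-closed arrays of width $B'=LtB$ with
$$
\kappa(\mathcal A')\le\kappa(\mathcal A)+\frac{LQ\log(tB+1)}{tB}
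$$
and $\ell$-palette of size at most $Q(2B'+1)^Q$. Its members are concatenations of rotated members of $\mathcal A$.

*Proof.* Classify the concatenations of $t$ members by the tuple $(M_\ell(r,tB))_r$. There are at most $(tB+1)^{LQ}$ classes. Let $G$ be a largest class, and let $\mathcal A'=G\,(\tau G)\cdots(\tau^{L-1}G)$, with the factors chosen independently.

The members of $\mathcal A'$ are $(\ell-1)$-closed. In every row, $M_\ell(r,B')$ is the sum of all $L$ entries of the tuple of $G$, so they are $\ell$-closed. The cost of $\mathcal A'$ equals that of $G$, which satisfies the bound. Finally, the $(\ell-1)$-palette has not grown, so $D_\ell$ has at most $Q$ coordinates, each in $[-B',B']$. ∎

**Standard Steps.** A **standard step** applies Lemma B.6 with $t=Q^2$. It gives
$$
B_\ell=LQ_{\ell-1}^2B_{\ell-1},\qquad Q_\ell=Q_{\ell-1}(2B_\ell+1)^{Q_{\ell-1}},\qquad
\kappa_\ell\le\kappa_{\ell-1}+L\,\frac{2+\log(B_{\ell-1}+1)}{B_{\ell-1}}.\tag{8}
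$$
If steps $\ell$ and $\ell+1$ are standard, then $Q_{\ell-1}\le\sqrt{B_\ell}$ and $L\le B_\ell$. For $B_\ell\ge1000$, this yields
$$
B_{\ell+1}\le B_\ell^3(2B_\ell+1)^{2\sqrt{B_\ell}}\le\exp(B_\ell).\tag{9}
$$

For sharp rates we begin by confining the walk, as in the study of its range and of wreath products (Donsker and Varadhan, 1979; Pittet and Saloff-Coste, 2002).

**Lemma B.7.** Fix $L$. For large $w$ and $m\ge w^2$, there is a set of $1$-closed arrays of width $Lm$ with cost $O(w^{-2}+m^{-1}\log m)$ and $1$-palette of size $O(w^d)$.

*Proof.* In a uniform array, $(D_1(r,j))_r$ is a walk in $j$ with bounded centered steps. By §A.1, the arrays of width $m$ in which all its coordinates stay in $[-w,w]$ have cost $O(w^{-2})$. Apply Lemma B.6 with $\ell=t=1$ and $Q=q$. In the resulting arrays, the $q$ coordinates of each $D_1(r,j)$ lie in $[-Lw,Lw]$ and sum to zero. ∎

### B.4 Proof of Theorem 2.4

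**Case 1: $q\le3$.** For $0\le t\le k$, let $X_t=H_1(-t)-H_1(0)$. Its steps $[x_{-t-k}]-[x_{-t}]$ are driven by the independent pairs $(x_{-t},x_{-t-k})$. The histogram $H_2(0)$ is determined by the multiset of pairs $(x_{-t},X_t)$, $1\le t\le k$.

Cut the driving sequence at the returns of $X$ to $0$. Condition on the multiset of complete excursions and on the unfinished remainder. This determines $H_2(0)$ and leaves the complete excursions in uniformly random order. A predictor's conditional success probability is therefore at most the largest fraction of these excursions that begin with the same token $x_{-t}$. We take this fraction to be $1$ if there are none.

Realize all these walks as initial segments of one infinite walk. By recurrence, the number of complete excursions tends to infinity almost surely. Their initial tokens are independent and uniform, so the largest fraction tends to $1/q$. Bounded convergence gives $\liminf\varepsilon(k,2)\ge1-1/q$, and a constant guess attains this value.

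**Case 2: $q\ge4$.** For $L=2$, condition (6) is empty, so Lemma B.4 gives the lower bound $q^{-4}$.

For $0\le t<k$, let $W_t=S_0[-k-1-t,-k)-S_0[-t,0)$. This is an initial segment of a transient walk started in $F=\{[a]:a\in\Sigma\}$. By (3), position $-1-t$ is a candidate exactly when $W_t\in F$. The infinite walk has a last visit to $F$. Hence, from some point of $F$, it never revisits $F$ with probability $u>0$. By symmetry, the same holds from every point of $F$.

So the candidate is unique with probability at least $u$, and $H_2(0)$ reveals whether it is. If it is, output its token. Otherwise output the conditionally most likely token. This succeeds with probability at least $u+(1-u)/q$. ∎

### B.5 Proof of Theorem 2.5

**Upper bound, $L=3$.** Fix $1\le t<k$. Inclusion (3) forces $H_1(-t)$ to take one of $t+1$ values determined by the tokens before $-k$. This event has probability at most $(t+1)p_1(k-t)$ and depends only on tokens before $-t$. Given those tokens, $S_1[-t,0)$ must be one of at most $t+1$ multisets. Thus
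$$
\Pr(\mathcal E_3)\le\sum_{t=1}^{k-1}(t+1)^2p_2(t)\,p_1(k-t).
$$
By Lemma B.2, $p_2(t)$ decays faster than any power of $t$. The terms with $t\le k/2$ sum to $O(k^{-d/2})$, and the remaining terms are negligible.

**Upper bound, $L\ge4$.** By Proposition 2.3, $\mathcal E_L$ forces $H_{L-2}(-1)$ to take one of $k$ values determined by the tokens before $-k-1$. So $\Pr(\mathcal E_L)\le k\,p_{L-2}(k)$, and Lemma B.2 applies.

**Lower bound, $L=3$.** Condition (6) only asks that rows $0$ and $1$ have equal token counts. Lemma B.4 gives $\varepsilon(k,3)\ge q^{-6}\,\Omega(k^{-d/2})$.

**Lower bound, $L=4$.** Use Lemma B.7 with $m=\lfloor(k-2)/16\rfloor$ and $w=\lfloor(k/\log k)^{1/(d+2)}\rfloor$. Then apply Lemma B.6 with $t=1$. We obtain $2$-closed arrays of width $16m$ and cost $O(w^{-2}+w^dk^{-1}\log k)$. Lemma B.5, with $\rho\le17$, gives
$$-\log\varepsilon(k,4)=O(k/w^2+w^d\log k)=O(\Phi_2(k)).$$

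**Lower bound, $L\ge5$.** Use Lemma B.7 with $m=w^3$, and take standard steps for $\ell=2,\dots,L-2$. By (8), the final cost is $O(w^{-2})$. Also $B_2=w^{O(1)}$, and both $Q_2$ and $B_3$ are at most $\exp(Aw^d\log w)$ for a constant $A$. By (9),
$$B_{L-2}\le\exp^{(L-4)}(Aw^d\log w),$$
where the exponential is iterated $L-4$ times. Choose the largest integer $w$ for which the right side is at most $\sqrt k$. Then $w^d=\Theta(\log^{(L-4)}k/\log^{(L-3)}k)$. Lemma B.5 gives
$$-\log\varepsilon(k,L)=O(k/w^2+\sqrt k)=O(\Phi_{L-2}(k)).\qquad∎$$

### B.6 Proof of Theorem 2.6

**Part 1.** By monotonicity, we may take $L=\lfloor(1-\delta)\log^*k\rfloor$, which tends to infinity. Start from all arrays of width $B_0=L^3$, with $Q_0=q$ and cost $0$, and take $L-2$ standard steps. By (8), the final cost is $O(L^{-1}\log L)$. Since $B_1=q^2L^4$, inequality (9) gives, for large $k$,
$$\log^*B_{L-2}\le L+\log^*(q^2L^4)\le\log^*k-2.$$
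Hence $B_{L-2}\le\log k$, and Lemma B.5 gives $-\log\varepsilon(k,L)=o(k)$.

**Part 2, lower bound.** Apply Lemma B.4 to the $q^{k-2}$ strings whose $L$ rows are identical and end in $ab$.

**Part 2, upper bound.** Take $K$ from Lemma B.3 for $\delta/2$. Put $t=\log^*k+K$ and $r=L-3-t$. We take $C\ge K+3$, so the claim is trivial unless $r\ge1$.

Suppose $\mathcal E_L$ holds, and take $m$ from Proposition 2.3. We claim that for $1\le s\le L-2$, every level-$(L-2-s)$ color on $[m-sk,-1)$ also occurs on $[m,-1)$.

For $s=1$, this follows from $H_{L-2}(m)=H_{L-2}(-1)$, since the window of $-1$ lies in $[m,-1)$. For the step from $s$ to $s+1$, only positions $j\in[m-(s+1)k,m-sk)$ are new. Position $j+k$ shares its level-$(L-2-s)$ color with some $i\in[m,-1)$. So the level-$(L-3-s)$ color of $j$ occurs in the window of $i$. That window lies in $[m-k,-1)$, and the case $s=1$ finishes the step.

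Let $I=[-1-(r+1)k,-1)$ and $I^+=[-1-(r+2)k,-1)$. By the claim with $s=r$ and $s=r+1$, the color $c_{t+1}$ takes fewer than $2k$ values on $I$, and $H_t$ takes fewer than $2k$ values on $I^+$.

Call $j\in I$ *repeated* if $H_t(j-1)$ is among the first $2k$ distinct values of $H_t$ on $I^+\cap(-\infty,j-1-k]$. Suppose $c_{t+1}(i)=c_{t+1}(j)$ for some $i<j$ in $I$. By (1), $c_t(j-1)$ occurs on $[i-k,j-k)$, so $j$ is repeated. Thus, on $\mathcal E_L$, fewer than $2k$ positions of $I$ are not repeated. Some residue class modulo $k$ then has at least $r$ repeated positions among its $r+1$.

We now bound the probability of this last event. Whether $j$ is repeated depends only on tokens before $j-1$. Given the tokens before $j-1-k$, it is repeated with probability at most $2k\,p_t(k)$. Therefore, for large $k$,
$$
\Pr(\mathcal E_L)\le k(r+1)\big(2k\,p_t(k)\big)^r\le\big(4k^2q^{-(1-\delta/2)k}\big)^r\le q^{-(1-\delta)kr}.\qquad∎
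$$

### B.7 Proof of Theorem 4.2

We hash colors at random (cf. Aamand et al., 2022) and test (2) with two moments, as in streaming tests for a single item (Ganguly, 2007).

**Layers $1,\dots,L-2$.** Let $M=\lceil2k^2L^3/\eta\rceil$, and let $f_0,\dots,f_{L-2}$ be independent random functions into $\{1,\dots,M\}$. Each position keeps its token. The embedding and heads with constant scores compute
$$
h_0(n)=f_0(x_n),\qquad h_\ell(n)=f_\ell\Big(x_n,\sum_{i=1}^kh_{\ell-1}(n-i)\Big).
$$
Each $h_\ell(n)$ is a function of $c_\ell(n)$.

Fix an input. Let $G_\ell$ be the event that distinct level-$\ell$ colors on $[-(L-\ell)k,-1]$ give distinct arguments to $f_\ell$. The event $G_0$ always holds, and $G_\ell$ depends only on $f_0,\dots,f_{\ell-1}$. Given $G_\ell$, those colors receive independent uniform codes, so two distinct histograms have equal sums with probability at most $1/M$. Hence $G_{L-2}$ fails with probability at most $L(kL)^2/M$.

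**Layer $L-1$.** Write $h=h_{L-2}$. This layer keeps $h(n)$ and computes $s_j(n)=\sum_{i=1}^kh(n-i)^j$ for $j=1,2$.

**Layer $L$.** For $n\in[-k,-1]$, put $\mu=H_{L-1}(n)+[c_{L-2}(n)]-H_{L-1}(0)$ and
$$
\Delta_j=s_j(n)+h(n)^j-s_j(0)=\sum_c\mu(c)h(c)^j .
$$
For $n=-1$, the vector $\mu$ is a singleton, so $\Delta_2=\Delta_1^2$. If $n$ is not a candidate, then some $\mu(c)$ is negative. The coefficient $\mu(c)-\mu(c)^2$ of $h(c)^2$ in $\Delta_2-\Delta_1^2$ is then nonzero. Given $G_{L-2}$, this polynomial vanishes with probability at most $2/M$.

Give position $n$ the score $-\log(8qk)\,(\Delta_2-\Delta_1^2)^2$. This is a polynomial of bounded degree in five stored integers. It is therefore an inner product of constantly many query and key monomials, which layer $L-1$ supplies. Let the value be the token's index in $\{1,\dots,q\}$. If only position $-1$ has score $0$, the other positions have total weight at most $1/(8q)$, and rounding the output gives $x_{-1}$.

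For every input outside $\mathcal E_L$, the model thus fails with probability at most $(k^2L^3+2k)/M\le\eta$ over the choice of the $f_\ell$. By averaging, some fixed choice has error at most $\Pr(\mathcal E_L)+\eta$. All stored integers and weights are at most $(qkM)^{O(1)}$, so §A.2 gives the stated precision. ∎
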